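# The Critical Weight of the Hopfield Model with Weighted Patterns

Claude

*Autonomous unpublished manuscript*

### Abstract

We study the Hopfield network in which every random pattern is stored with its own weight. A replica calculation of Karandashev, Kryzhanovsky and Litinskii predicts that the memory consists of the patterns whose weights exceed a critical value, and it leaves open whether this value has a general expression. We give a rigorous treatment for arbitrary weights. We determine when a critical weight exists and obtain a formula for it. The formula is asymptotically exact whenever the tolerated fraction of errors tends to zero or the largest weight dominates the noise. In the remaining case it gives the order of magnitude. The results correct the replica prediction for power-law weights. With the weights $1/\mu$, a network of $N$ neurons recognizes about $\sqrt{\pi N/2}/\ln\ln N$ patterns, instead of the predicted order $\sqrt{N/\ln N}$. With the weights $\mu^{-\nu}$, $\nu>1$, there is no critical weight, and we find the limit law that replaces it.

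## Introduction

A Hopfield network [1] stores patterns $\mathbf x^1,\dots,\mathbf x^M\in\{\pm1\}^N$ in its connection matrix. When the patterns are learned with weights $r_1\ge r_2\ge\dots\ge r_M>0$, this matrix is

$$J_{ij}=\frac{1-\delta_{ij}}{N}\sum_{\mu=1}^M r_\mu x_i^\mu x_j^\mu. \tag{1}$$

Throughout the paper the $x_i^\mu$ are independent uniform signs. Equal weights give the standard model. According to replica theory [2], it loses all its patterns at once when $M$ passes about $0.138N$.

Karandashev, Kryzhanovsky and Litinskii [3] argued that unequal weights remove this catastrophe. Their main result is that every sequence of weights has a critical value, which separates the recognized patterns from the others. It rests on a replica-symmetric equation, and the value has to be found numerically. The authors left open whether it can be expressed analytically in general.

As far as we know, the rigorous theory of capacity has dealt with equal weights. The threshold for error-free storage of a given pattern is $M=N/(2\ln N)$ [4], [5]. Newman [6] proved that energy barriers surround the patterns when $M/N$ is small, and his result was developed in [7]–[10]. The limiting free energy was recently identified in [11]. The work on unequal weights [12]–[14], [3] assumes replica symmetry or uses signal-to-noise estimates.

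Our main result is a formula for the critical weight. If fewer than $n$ errors are tolerated, put

$$\sigma^2=\frac1N\sum_\mu r_\mu^2,\qquad L=\ln\max\Big\{\frac Nn,\ \frac{r_1}{\sigma}\Big\}, \tag{2}$$

$$r_c=\inf_{\lambda>0}\frac1\lambda\Big[L+\sum_{\mu=1}^M\psi\Big(\frac{\lambda r_\mu}{\sqrt N}\Big)\Big],\qquad \psi(t)=\mathbb E\ln\cosh(tg), \tag{3}$$

where $g$ is standard Gaussian. When $L\to\infty$ and $r_1=o(\sqrt N r_c)$, the critical weight is $r_c$. When $L$ is bounded, a critical weight exists and has the order of $r_c$. When $r_1$ is comparable to $\sqrt Nr_c$, the threshold stays random, and we identify it. No assumption is made on $M$ or on the shape of the weights.

The two terms in $L$ describe two ways of losing a pattern. Either more than $n$ of its spins are unstable, or a smaller number of unstable spins starts an avalanche driven by the heaviest pattern.

Section II states the results and checks them on the standard model. In Section III we find the threshold of one pattern in terms of its overlaps with the others. In Section IV we decide when this threshold is deterministic. Section V treats particular weights and compares the answers with [3].

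We note the ideas taken from earlier work. The barrier criterion and the union bounds over sets of flipped spins go back to [6], [7]. Tails of weighted sums of signs were described up to constant factors in [15], [16]. Our Lemma 1 is the form of such estimates given by Cramér's change of measure. The role of the ratio $r_1/r_k$ is already visible in the poles of the equation of [3].

## II. Main Formula and the Standard Hopfield Model

**1. Recognition.** The energy of a state $\mathbf S\in\{\pm1\}^N$ is $E(\mathbf S)=-\frac12\sum_{i,j}J_{ij}S_iS_j$. The *stability* of spin $i$ is $S_i\sum_jJ_{ij}S_j$. A spin is *unstable* if its stability is negative, that is, if flipping it lowers the energy. A *trajectory* flips unstable spins one at a time, in any order. A *fixed point* has no unstable spins. Distances are Hamming distances.

Fix an integer tolerance $n$ with $1\le n\le N/4$. Following [6], we call $\mathbf x^k$ *recognized* if, for some $1\le s\le n$, every state at distance $s$ from $\mathbf x^k$ has energy greater than $E(\mathbf x^k)$. Every trajectory from $\mathbf x^k$ then stops at a fixed point with fewer than $n$ errors. For $n=1$ recognition means that $\mathbf x^k$ is a strict local minimum.

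Since $r_1\le\sigma\sqrt N$, we always have $\ln4\le L\le\ln N$.

**2. The main results.** For a real vector $a$ put

$$Q_L(a)=\inf_{\lambda>0}\frac1\lambda\Big[L+\sum_\mu\ln\cosh(\lambda a_\mu)\Big].$$

Let $m_{\mu k}=\frac1N\sum_ix_i^\mu x_i^k$, and define the random threshold of the $k$-th pattern by

$$T_k=Q_L\big((r_\mu m_{\mu k})_{\mu\ne k}\big). \tag{4}$$

**Theorem 1.** *Fix $0<\varepsilon<1/4$ and let $n\le(1/4-\varepsilon)N$. The following implications hold with probability tending to 1 as $L\to\infty$, uniformly in $N$, $M$, $n$, $k$ and the weights.*

*(a) If $r_k\ge(1+\varepsilon)T_k$, then $\mathbf x^k$ is recognized, with a barrier at distance $\lceil Ne^{-L}L^{-2}\rceil$.*

*(b) If $r_k\le(1-\varepsilon)T_k$, then $\mathbf x^k$ is not recognized. More precisely:*

- *(b1) if $r_1L^2n/N\le\sigma$, there is no fixed point within distance $n$ of $\mathbf x^k$;*
- *(b2) otherwise, some trajectory from $\mathbf x^k$ goes beyond distance $(1/4-\varepsilon)N$.*

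The constant $1/4$ in (b2) is optimal (see the Note in Section III).

Now let $N\to\infty$, with $M$, $n$ and the weights depending on $N$. A deterministic sequence $r_*$ is a *critical weight* if, for every fixed $\varepsilon>0$ and uniformly in $k$, the probability that $\mathbf x^k$ is recognized tends to 1 when $r_k\ge(1+\varepsilon)r_*$ and to 0 when $r_k\le(1-\varepsilon)r_*$.

**Theorem 2.** *Suppose $\limsup n/N<1/4$.*

*(i) If $L\to\infty$ and $r_1=o(\sqrt Nr_c)$, then $r_c$ is a critical weight.*

*(ii) If $L$ is bounded, there is a critical weight $r_*$, and $r_*/r_c$ is bounded away from 0 and $\infty$.*

*(iii) If $r_1\ge c\sqrt Nr_c$ for a fixed $c>0$, then for every fixed $K>2$ each pattern with $2r_c\le r_k\le Kr_c$ is recognized with probability bounded away from 0 and 1.*

Every sequence of networks has a subsequence that falls under one of these three cases.

**3. The Gaussian approximation.** We write $\|\cdot\|$ for the Euclidean norm and for the operator norm. The next statement tells exactly when Eq. (3) reduces to a signal-to-noise formula.

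**Proposition 1.** *We always have $r_c\le\sigma\sqrt{2L}$. The relation $r_c\sim\sigma\sqrt{2L}$ holds if and only if, for every fixed $\eta>0$,*

$$\sum_{\mu:\ r_\mu>\eta\|r\|/\sqrt L}r_\mu^2=o(\|r\|^2). \tag{5}$$

*Proof.* The function $\chi(t)=2\psi(t)/t^2$ decreases strictly from $\chi(0+)=1$, while $t\chi(t)$ increases. The substitution $\lambda=u\sqrt{2L}/\sigma$ gives

$$\frac{r_c}{\sigma\sqrt{2L}}=\inf_{u>0}\frac12\Big[\frac1u+uR(u)\Big],\qquad R(u)=\sum_\mu\frac{r_\mu^2}{\|r\|^2}\,\chi\Big(\frac{u\sqrt{2L}\,r_\mu}{\|r\|}\Big)\le1.$$

The infimum is at most $(1+R(1))/2$. It is at least $R(2)$, because $R(u)\ge R(2)$ for $u\le2$ and $uR(u)\ge2R(2)$ for $u\ge2$. For each fixed $u$, the relation $R(u)\to1$ is equivalent to (5). ∎

If (5) holds and $L\to\infty$, then $r_1\le\sigma\sqrt N=o(\sqrt Nr_c)$, so Theorem 2(i) applies. For the standard model with $n=1$ and $M\gg\ln N$ we get $r_c\sim\sqrt{2M\ln N/N}$. Setting $r_c=1$ recovers the threshold $N/(2\ln N)$ of [4], [5].

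## III. One Pattern against All the Others

In this Section we prove Theorem 1. The letters $c,C$ denote positive absolute constants. The abbreviation "whp" and the symbol $o(1)$ refer to the uniform limit $L\to\infty$. Recall that $N\ge e^L$. The standard inequalities that we use can be found in [17], [18].

**1. Sums of random signs.** Let $X=\sum_\mu a_\mu\zeta_\mu$, where the $\zeta_\mu$ are independent uniform signs.

**Lemma 1.** *Let $L\ge\ln2$.*

*(i) $Q_L$ is a norm, $Q_L\le Q_{tL}\le tQ_L$ for $t\ge1$, and $\|a\|\le Q_L(a)\le\min\{\|a\|_1,\sqrt{2L}\|a\|\}$.*

*(ii) $\mathbb E\,(X-Q_L(a))_+\le Q_L(a)\,e^{-L}/L$.*

*(iii) For $L\ge4$, $\ \mathbb P\big(X\ge(1-2/\sqrt L)\,Q_L(a)\big)\ge\frac12e^{-L-2\sqrt L}$.*

*Proof.* Put $\Lambda(\lambda)=\sum_\mu\ln\cosh(\lambda a_\mu)$.

(i) The function $(t,a)\mapsto tL+t\sum_\mu\ln\cosh(a_\mu/t)$ is jointly convex. Its infimum over $t>0$ is therefore convex in $a$, and it is even and homogeneous. The comparison of $Q_L$ with $Q_{tL}$ is immediate. The upper bounds follow from $\ln\cosh u\le\min\{|u|,u^2/2\}$. Concavity of $x\mapsto\ln\cosh\sqrt x$ gives $\Lambda(\lambda)\ge\ln\cosh(\lambda\|a\|)\ge\lambda\|a\|-\ln2$, which proves the lower bound.

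(ii) For $t\ge1$, Chernoff's bound gives $\mathbb P(X>tQ_L)\le\mathbb P(X>Q_{tL})\le e^{-tL}$. Integrate over $t$.

(iii) Let $a$ have $d$ nonzero coordinates. If $d\ln2\le L$, then $X=\|a\|_1\ge Q_L(a)$ with probability $2^{-d}\ge e^{-L}$.

Otherwise choose $\lambda$ with $\lambda\Lambda'-\Lambda=L$. This is possible because the left side increases from 0 to $d\ln2$. Then $Q_L(a)\le\Lambda'$ and $\lambda\Lambda'\ge L$. Since

$$u\tanh u-\ln\cosh u=\int_0^u\frac{v\,dv}{\cosh^2v}\ge\frac{u^2}{2\cosh^2u},$$

we also have $\lambda^2\Lambda''\le2L$. Under the law with density $e^{\lambda X-\Lambda}$, the variable $X$ has mean $\Lambda'$ and variance $\Lambda''$. By Chebyshev's inequality, the event $\lambda|X-\Lambda'|\le2\sqrt L$ has probability at least $1/2$ under this law. On that event the density is at most $e^{L+2\sqrt L}$, and $X\ge(1-2/\sqrt L)\Lambda'$. ∎

**2. The interference matrix.** Fix $k$. The signs $\xi_i^\mu=x_i^\mu x_i^k$, $\mu\ne k$, are independent and uniform. Put

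$$W_{ij}=\frac{1-\delta_{ij}}N\sum_{\mu\ne k}r_\mu\xi_i^\mu\xi_j^\mu,\qquad Z_i=\sum_jW_{ij},\qquad W(A,B)=\sum_{i\in A,\,j\in B}W_{ij}.$$

Let $W'$ be the same matrix with the term $\mu=1$ omitted. Let $\mathbf x^A$ be the pattern $\mathbf x^k$ with the spins in $A$ flipped. For $|A|=s$,

$$E(\mathbf x^A)-E(\mathbf x^k)=2\Big[r_k\frac{s(N-s)}N+W(A,A^c)\Big]. \tag{6}$$

The stability of a spin $i\notin A$ in the state $\mathbf x^A$ is

$$h_i(A)=r_k\frac{N-1-2s}N+Z_i-2W(\{i\},A)\le r_k+Z_i-2W(\{i\},A). \tag{7}$$

We shall use the increasing function $\ell(t)=\frac tN\ln\frac{eN}t$, $0<t\le N$.

**Lemma 2.** *With probability at least $1-C/N$, for all integers $1\le t\le N$ and all sets with $|A|,|B|\le t$,*

$$|W(A,B)|\le Ct\big(\sigma\sqrt{\ell(t)}+r_1\ell(t)\big),\qquad W'(A,A)\ge-Ct\sigma\sqrt{\ell(t)}. \tag{8}$$

*Moreover, $\|W\|\le C(\sigma+r_1)$ both in expectation and with probability at least $1-e^{-N}$.*

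*Proof.* For fixed vectors $u,v$, the variables $\langle u,\xi^\mu\rangle\langle v,\xi^\mu\rangle-\langle u,v\rangle$ are independent and centered, with subexponential norm at most $C\|u\|\|v\|$. Bernstein's inequality gives

$$\mathbb P\Big(|u^\top Wv|>\frac{C\|u\|\|v\|}N\big(\|r\|\sqrt z+r_1z\big)\Big)\le2e^{-z}. \tag{9}$$

A nonnegative variable $Y$ satisfies $\mathbb Ee^{-\theta(Y-\mathbb EY)}\le e^{\theta^2\mathbb EY^2/2}$ for $\theta>0$. For $Y=(\sum_{i\in A}\xi_i^\mu)^2$ we have $\mathbb EY^2\le3t^2$. Hence

$$\mathbb P\big(W'(A,A)<-t\|r\|\sqrt{6z}/N\big)\le e^{-z}.$$

Take $z=4N\ell(t)$ in both bounds. There are at most $e^{2N\ell(t)}$ pairs $(A,B)$, and $e^{-2N\ell(t)}\le(eN)^{-2}$. A union bound over the sets and over $t$ proves (8).

Finally, apply (9) with $z=4yN$, $y\ge1$, to a $1/4$-net of the unit sphere with at most $9^N$ points. This gives $\mathbb P(\|W\|>Cy(\sigma+r_1))\le e^{-yN}$. ∎

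The norm bound applies equally to any matrix of this form, with $\sigma$ and $r_1$ computed from its own weights.

**3. The smallest local fields.** The fields $Z_i$ are dependent, because they share the overlaps $m_{\mu k}$. The next lemma shows that their extreme values are governed by $T_k$.

**Lemma 3.** *Let $s=\lceil Ne^{-L}L^{-2}\rceil$. Whp the following statements hold.*

*(i) $T_k\le L\sigma$ and $\max\{r_k,T_k\}\ge\sigma L^{-1/8}$.*

*(ii) Every set $A$ of size $s$ satisfies $\frac1s\sum_{i\in A}Z_i\ge-(1+o(1))T_k-\sigma L^{-1/4}$.*

*(iii) At least $4Ne^{-L+\sqrt L}$ sites satisfy $Z_i\le-(1-o(1))T_k+\sigma L^{-1/4}$.*

*Proof.* Let $a_\mu=r_\mu m_{\mu k}$, so that $T_k=Q_L(a)$ and $\mathbb E\|a\|^2\le\sigma^2$.

(i) The first bound follows from $T_k\le\sqrt{2L}\|a\|$ and Markov's inequality.

For the second bound we may assume $r_k<\sigma$, so that $\sum_{\mu\ne k}r_\mu^2\ge N\sigma^2/2$. Put $\theta=L^{-1/8}$. If $T_k<\theta\sigma$, then $\|a\|<\theta\sigma$. The indices with $\sqrt N|m_{\mu k}|\le2\theta$ must then carry at least half of $\sum_{\mu\ne k}r_\mu^2$. Each index has this property with probability at most $C(\theta+N^{-1/2})$, and Markov's inequality applies.

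(ii) Put $L'=\ln(N/s)$, so that $L-1\le L'\le L+2\ln L$. We have $Z_i=\sum_\mu a^{(i)}_\mu\xi_i^\mu$, where $a_\mu^{(i)}=a_\mu-r_\mu\xi_i^\mu/N$ does not depend on the signs at site $i$. Since $\|a^{(i)}-a\|\le\sigma/\sqrt N$, Lemma 1(i) gives

$$Q_{L'}(a^{(i)})\le(1+o(1))T_k+\sigma\sqrt{2L'/N}.$$

By Lemma 1(ii), the sum $\Sigma=\sum_{i=1}^N(-Z_i-Q_{L'}(a^{(i)}))_+$ has expectation at most $s\sigma\sqrt{2/L'}$. So whp $\Sigma\le s\sigma L^{-1/4}/2$. It remains to note that

$$-\sum_{i\in A}Z_i\le\sum_{i\in A}Q_{L'}(a^{(i)})+\Sigma.$$

(iii) Let $I$ consist of the first $\lceil NL^{-4}\rceil$ sites, and put $b_\mu=\frac{r_\mu}N\sum_{j\notin I}\xi_j^\mu$. For $i\in I$ write

$$Z_i=Y_i+V_i,\qquad Y_i=\sum_\mu b_\mu\xi_i^\mu,\qquad V_i=W(\{i\},I).$$

We have $\mathbb E\|a-b\|^2\le2\sigma^2L^{-4}$. By Lemma 1(i), whp $Q_L(b)\ge T_k-2\sigma/L$.

Given the signs at site $i$, the variable $V_i$ is a weighted sum of independent signs with variance at most $2\sigma^2L^{-4}$. Hence $\mathbb P(V_i>\sigma/L)\le e^{-L^2/4}$. Whp at most $Ne^{-L}$ sites have $V_i>\sigma/L$.

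Given $b$, the variables $Y_i$, $i\in I$, are independent. Apply Lemma 1(iii) with $L-4\sqrt L$ in place of $L$, and then Lemma 1(i). Each $Y_i$ is at most $-(1-o(1))Q_L(b)$ with probability at least $\frac12e^{-L+2\sqrt L}$. The number of such sites is conditionally binomial, with mean at least $10Ne^{-L+\sqrt L}$, which tends to infinity. Whp it exceeds half of its mean. Discarding the sites with $V_i>\sigma/L$ proves the claim. ∎

From now on we work on the events of Lemmas 2 and 3.

**4. Pattern above the threshold.** Let $r_k\ge(1+\varepsilon)T_k$, and take $s$ from Lemma 3. Since $Ne^{-L}\le n$, we have $s\le n$. Also

$$\ell(s)\le2L\big(e^{-L}L^{-2}+1/N\big),\qquad r_1e^{-L}\le\sigma,\qquad r_1/N\le\sigma e^{-L/2}.$$

So (8) gives $|W(A,A)|\le Cs\sigma/L$ for all sets of size $s$. We insert $W(A,A^c)=\sum_{i\in A}Z_i-W(A,A)$ into Eq. (6) and use Lemma 3(ii):

$$\frac{E(\mathbf x^A)-E(\mathbf x^k)}{2s}\ge(1-o(1))r_k-(1+o(1))T_k-2\sigma L^{-1/4}.$$

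By Lemma 3(i), $r_k\ge\sigma L^{-1/8}$, so the right side is positive. This proves (a).

**5. Pattern below the threshold.** Let $r_k\le(1-\varepsilon)T_k$. By Lemma 3(i), $T_k\ge\sigma L^{-1/8}$. Lemma 3(iii) then gives a set $U_0$ such that

$$|U_0|\ge4Ne^{-L+\sqrt L},\qquad r_k+Z_i\le-\sigma L^{-1/4}\quad(i\in U_0). \tag{10}$$

It is enough to prove (b1) and (b2). Each of them gives a trajectory that passes through every distance $s\le n$ at an energy below $E(\mathbf x^k)$, which excludes a barrier.

**5.1. Small tolerance.** Suppose $r_1L^2n/N\le\sigma$. Then $n=Ne^{-L}$ and $r_1\ell(n)\le2\sigma/L$. Given $A$ with $|A|\le n$, choose $B\subset U_0\setminus A$ of size $n$. By (7), (8) and (10),

$$\sum_{i\in B}h_i(A)\le-n\sigma L^{-1/4}+Cn\sigma/L<0.$$

So $\mathbf x^A$ has an unstable spin. This proves (b1).

**5.2. The start of the avalanche.** Now suppose $r_1L^2n/N>\sigma$, and put $\kappa=\sigma/r_1$. Whichever term attains the maximum in Eq. (2), we have

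$$\kappa\le L^2e^{-L}. \tag{11}$$

In particular $r_k\le L\sigma<r_1$, so $k\ne1$.

Flipping some unstable spins may stabilize the others. We first find a large set within which this does not happen. Choose $U\subset U_0$ of size $t_0=\lceil Ne^{-L+\sqrt L}\rceil$ on which $\xi^1$ is constant, and put $p=t_0/N$. Then $\ell(t_0)\le pL$, and (11) gives $\kappa\le L^2e^{-\sqrt L}p$. Therefore $\sigma\sqrt{\ell(t_0)}=o(r_1p)$, and by (8)

$$W(U,U)=\frac{r_1t_0(t_0-1)}N+W'(U,U)\ge\frac{r_1p}2\,t_0.$$

Let $A_0$ maximize $W(A,A)/|A|$ over the nonempty subsets $A$ of $U$. Denote the maximum by $\rho$, and put $t=|A_0|$. The first bound in (8) gives

$$r_1p/2\le\rho\le o(r_1p)+Cr_1\ell(t).$$

Thus $\ell(t)\ge cp$. Since $\ell(pN/L^2)\le2p/L$, it follows that

$$|A_0|\ge pN/L^2\ge L^2\kappa N. \tag{12}$$

For every proper subset $A$ of $A_0$, including the empty set, maximality gives

$$2W(A_0\setminus A,A)=\rho|A_0|-W(A,A)-W(A_0\setminus A,A_0\setminus A)\ge0.$$

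By (7) and (10), $\sum_{i\in A_0\setminus A}h_i(A)<0$. So some spin of $A_0\setminus A$ is unstable in $\mathbf x^A$. Adding such spins one by one, we obtain a trajectory from $\mathbf x^k$ to $\mathbf x^{A_0}$.

**5.3. The growth of the avalanche.** From this point the first pattern drives the motion. The next lemma bounds the resistance of the other patterns, some of which may be as heavy as the first.

**Lemma 4.** *Assume (11) and $k\ne1$. Let $D$ be either of the two sets $\{i:\xi_i^1=\pm1\}$. Whp,*

$$W'(A,A)\le\tfrac14(1+\varepsilon)\,r_1|A|\quad\text{for all }A\subset D.$$

*Proof.* Condition on $\xi^1$. Whp $|D|=(1/2+o(1))N$. Let $H$ be the set of indices $\mu\ne1,k$ with $r_\mu>r_1\sqrt\kappa$. Then $|H|\le\kappa N=o(N)$. By Lemma 2, the patterns outside $H$ contribute to $W'$ a matrix of norm at most $C(\sigma+r_1\sqrt\kappa)=o(r_1)$.

By the Cauchy–Schwarz inequality, the contribution of $H$ to $W'(A,A)$ is at most

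$$\frac{r_1}N\max_{\|u\|=1}\Big(\sum_{i\in A}\sum_{\mu\in H}u_\mu\xi_i^\mu\Big)^2\le\frac{r_1|A|}N\max_{\|u\|=1}f(u)^2,\qquad f(u)^2=\sum_{i\in D}\Big(\sum_{\mu\in H}u_\mu\xi_i^\mu\Big)_+^2.$$

For a fixed unit vector $u$, the terms of $f(u)^2$ are independent and uniformly subexponential. By symmetry each has mean $1/2$. For fixed $0<\eta<1$, Bernstein's inequality gives $f(u)^2\le|D|/2+\eta N$ with probability at least $1-e^{-c\eta^2N}$.

Whp this holds on a whole $\eta$-net of the sphere, since the net needs only $(3/\eta)^{|H|}=e^{o(N)}$ points. The function $f$ is subadditive and positively homogeneous. Hence its maximum on the sphere is at most $(1-\eta)^{-1}$ times its maximum on the net. Taking $\eta$ small proves the lemma. ∎

Each matrix $W_{ij}$ term has $\mathbb EW_{ij}^2\le\sigma^2/N$, and the entries of a row are uncorrelated. The same is true of $W'$, so $\mathbb E\|W'u\|^2\le\sigma^2\|u\|^2$ for every $u$ independent of $W'$. Whp, for both choices of $D$,

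$$\|W'\mathbf 1\|\le L\sigma\sqrt N,\qquad\|W'\mathbf 1_D\|\le L\sigma\sqrt N,\qquad|m_{1k}|\le L/\sqrt N.$$

Take the set $D$ that contains $A_0$. Replacing $\xi^1$ by $-\xi^1$ does not change $W$, so we may assume $\xi^1=-1$ on $D$. Let $A_0\subset A\subset D$ with $|A|\le(1/4-\varepsilon)N$. Separating the contributions of the $k$-th and the first pattern, we obtain

$$\sum_{i\in D\setminus A}h_i(A)\le r_kN-r_1|D\setminus A|\Big(m_{1k}+\frac{2|A|}N\Big)+(\mathbf 1_D-\mathbf 1_A)^\top W'(\mathbf 1-2\cdot\mathbf 1_A).$$

The last term equals

$$(\mathbf 1_D-\mathbf 1_A)^\top W'\mathbf 1-2\cdot\mathbf 1_A^\top W'\mathbf 1_D+2W'(A,A)\le3L\sigma N+2W'(A,A).$$

Both $r_kN$ and $r_1N|m_{1k}|$ are at most $L\sigma N$, and $|D\setminus A|\ge(1/4+\varepsilon-o(1))N$. Lemma 4 now gives

$$\sum_{i\in D\setminus A}h_i(A)\le5L\sigma N-\varepsilon r_1|A|.$$

This is negative, because $r_1|A|\ge L^2\sigma N$ by (12). So the trajectory can be continued inside $D$ until $|A|>(1/4-\varepsilon)N$. This proves (b2) and completes the proof of Theorem 1. ∎

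**Note.** The constant $1/4$ cannot be increased. Take $M=k=3$, $r_1=r_2=1$ and $r_3=N^{-1/2}$. With probability bounded away from 0, both $\sqrt Nm_{13}$ and $\sqrt Nm_{23}$ lie in $[1,1.2]$. Then $T_3=m_{13}+m_{23}\ge2r_3$.

There are $(1/4+o(1))N$ sites with $\xi_i^1=\xi_i^2=-1$. Flipping any of them raises the overlaps with $\mathbf x^1$ and $\mathbf x^2$ by equal amounts, and keeps the overlap with $\mathbf x^3$ above $1/2-o(1)$. Every other spin therefore keeps a stability of at least $(0.3-o(1))/\sqrt N$. No trajectory goes beyond distance $(1/4+o(1))N$.

## IV. Existence of the Critical Weight

In this Section we prove Theorem 2. All limits are taken as $N\to\infty$ and are uniform in $k$.

**1. Self-averaging of the threshold.** The variables $\sqrt Nm_{\mu k}$, $\mu\ne k$, are independent copies of a normalized sum $g_N$ of $N$ signs. We can couple $g_N$ with $g$ so that $\mathbb E(g_N-g)^2\to0$. We also have

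$$|\ln\cosh tx-\ln\cosh ty|\le|x-y|\min\{t,\,t^2(|x|+|y|)\},\qquad c\min\{t,t^2\}\le\psi(t)\le t.$$

It follows that, uniformly in $t>0$,

$$\mathbb E\ln\cosh(tg_N)=(1+o(1))\psi(t),\qquad\operatorname{Var}\ln\cosh(tg_N)\le\min\{t^2,t^4\}\le Ct\psi(t). \tag{13}$$

Let $G(\lambda)$ and $\widehat G(\lambda)$ be the functions whose infima are $r_c$ and $T_k$. For arbitrary weights, (13) gives

$$\mathbb ET_k\le(1+o(1))r_c. \tag{14}$$

Assume now that $r_1=o(\sqrt Nr_c)$. The term $\mu=k$ contributes at most $r_1/\sqrt N$ to $G$, and $G\ge r_c$. Hence, uniformly in $\lambda$,

$$\mathbb E\widehat G(\lambda)=(1+o(1))G(\lambda),\qquad\operatorname{Var}\widehat G(\lambda)\le C\frac{r_1}{\sqrt N}G(\lambda)=o\big(G(\lambda)^2\big).$$

Choosing $\lambda$ nearly optimal for $G$, we get $T_k\le(1+o(1))r_c$ in probability.

For the lower bound, fix an integer $d$ and put $\lambda_j=dL/(jr_c)$, $j=1,\dots,d$. With probability tending to 1, $\widehat G(\lambda_j)\ge(1-1/d)r_c$ for all $j$. If $\lambda\le\lambda_d$, then $\widehat G(\lambda)\ge L/\lambda\ge r_c$. Otherwise let $\lambda_j$ be the largest grid point not exceeding $\lambda$. The function $\widehat G(\lambda)-L/\lambda$ is nondecreasing, so $\widehat G(\lambda)\ge\widehat G(\lambda_j)-r_c/d$. Thus $T_k\ge(1-2/d)r_c$.

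We have shown that $T_k/r_c\to1$ in probability. Together with Theorem 1, this proves (i).

**2. A threshold that stays random.** Assume $r_1\ge c\sqrt Nr_c$. Then $L\to\infty$. Indeed, along a subsequence with bounded $L$ we would have $r_1=O(\sigma)$, and Proposition 1 would give $r_1=O(r_c)$.

Let $2r_c\le r_k\le Kr_c$. Then $k\ne1$ for large $N$. By (14) and Markov's inequality, $T_k\le\frac32r_c$ with probability at least $1/3-o(1)$. On the other hand, Lemma 1(i) gives

$$T_k\ge r_1|m_{1k}|\ge c\,r_c\sqrt N|m_{1k}|.$$

This exceeds $2Kr_c$ with probability tending to $\mathbb P(|g|>2K/c)>0$. By Theorem 1, the pattern is recognized on the first event and is not recognized on the second, up to events of vanishing probability. This proves (iii).

**3. Bounded $L$.** Here the constants may depend on the bound for $L$. We have $r_1\le C\sigma$ and $n\ge cN$, and Proposition 1 gives $r_c\sim\sigma\sqrt{2L}$.

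First consider the tolerance $n'=\lfloor N/\ln N\rfloor$. By Proposition 1 and part (i), its critical weight is asymptotic to $\sigma\sqrt{2\ln\ln N}$, which is much larger than $r_1$. So with probability tending to 1 there is no barrier around $\mathbf x^k$ at any distance $s\le n'$. By Eq. (6), the pattern is then recognized if and only if $r_k>\Theta_k$, where

$$\Theta_k=\min_{n'<s\le n}\frac{N\Phi_s}{s(N-s)},\qquad\Phi_s=\max_{|A|=s}\big(-W(A,A^c)\big).$$

Let $\theta_k$ be the same minimum with $\mathbb E\Phi_s$ in place of $\Phi_s$. We prove three properties of $\theta_k$.

*Concentration.* Let $\Gamma$ be the maximum of $v^\top Wv$ over a fixed set of sign vectors, and let $v$ attain it. Reversing one sign $\xi_i^\mu$ decreases $\Gamma$ by at most $4r_\mu(|\langle\xi^\mu,v\rangle|+1)/N$. The Efron–Stein inequality bounds the variance by the expected sum of the squares of these decreases.

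If $W_2$ is the matrix $W$ built with the weights $r_\mu^2$, then

$$N^{-2}\sum_{\mu\ne k}r_\mu^2\langle\xi^\mu,v\rangle^2\le\|W_2\|+\sigma^2.$$

Lemma 2 gives $\mathbb E\|W_2\|\le C(r_1\sigma+r_1^2)\le C\sigma^2$. Hence $\operatorname{Var}\Gamma\le CN\sigma^2$.

For $v=\mathbf 1-2\cdot\mathbf 1_A$ we have $-4W(A,A^c)=v^\top Wv-\mathbf 1^\top W\mathbf 1$. Therefore

$$\operatorname{Var}\Phi_s\le CN\sigma^2,\qquad|\Phi_s-\Phi_{s'}|\le\|W\|\sqrt{N|s-s'|}.$$

Apply Chebyshev's inequality on a grid of values of $s$ with step $\lfloor\sqrt N\rfloor$, and use the bounds on $\|W\|$ between the grid points. With probability tending to 1, $\max_s|\Phi_s-\mathbb E\Phi_s|\le2\sigma N^{0.9}$. So $\Theta_k=\theta_k+o(\sigma)$ in probability.

*Order of magnitude.* Taking $s=n$ gives $\theta_k\le C\,\mathbb E\|W\|\le C\sigma$.

For the lower bound, split the first $2s$ sites into pairs. Let $B$ be the set of the remaining sites, so that $|B|\ge N/2$, and put $Y_i=W(\{i\},B)$. From each pair put the site with the smaller $Y_i$ into $A$ (the first site in case of a tie) and the other site into $A'$. By the Jensen and Khintchine inequalities,

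$$-\mathbb E\,W(A,B)=\frac s2\,\mathbb E|Y_1-Y_2|\ge\frac s2\,\mathbb E|Y_1|\ge cs\sigma.$$

Given the signs in $B$, the pairs are independent and identically distributed. The conditional means of $\xi^\mu$ at the chosen site and at the rejected site are opposite. So the terms of $W(A,A')$ that join different pairs have nonpositive mean. The terms within a pair have mean zero. Thus $\mathbb E\Phi_s\ge cs\sigma$, and $\theta_k\ge c\sigma$.

*Monotonicity.* The expectation $\mathbb E\Phi_s$ is a convex function of each weight entering $W$. By Jensen's inequality it is smallest when that weight is zero. Hence it is nondecreasing in each weight. Passing from the $k$-th pattern to the $l$-th, $l>k$, replaces the weight $r_l$ in $W$ by $r_k\ge r_l$. Therefore $\theta_k\le\theta_l$.

Now put

$$r_*=\max\Big\{\theta_1,\ \max_l\min\{r_l,\theta_l\}\Big\}.$$

Then $c\sigma\le r_*\le C\sigma$. If $r_k>r_*$, the definition gives $\theta_k\le r_*$. If $r_k<r_*$, then either $r_*=\theta_1$, or some $l<k$ has $\theta_l\ge r_*$. In both cases $\theta_k\ge r_*$. Since $\Theta_k=\theta_k+o(r_*)$ in probability, $r_*$ is a critical weight. This proves (ii). ∎

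## V. Particular Sequences of Weights

**1. One heavy pattern.** Let $r_1=\tau\to\infty$ with $\tau^2\ln\tau=o(N)$, and let the other $\alpha N$ weights equal 1. Take $n=\lfloor\delta N\rfloor$ with a fixed $0<\delta<1/4$, and let $\alpha\sim\beta/\ln\tau$.

Then $\sigma^2\sim\alpha$, $L\sim\ln\tau$, and (5) holds. Hence $r_c\to\sqrt{2\beta}$. The patterns of unit weight are recognized for $\beta<1/2$ and are not recognized for $\beta>1/2$. The critical load is

$$\alpha_c\sim\frac1{2\ln\tau},$$

whatever the value of $\delta$. This proves the large-$\tau$ form of Eq. (15) of [3].

**2. Geometric weights.** Let $n=o(N)$, $M\ge N$ and $r_\mu=(n/N)^{\beta\mu/N}$ with a fixed $\beta>1$. Then $L=\ln(N/n)$ for large $N$, $\sigma^2\sim1/(2\beta L)$, and (5) holds. So $r_c\to\beta^{-1/2}$, and the boundary of the memory lies at

$$k_c\sim\frac{N\ln\beta}{2\beta L},$$

however large $M$ is. The best choice $\beta=e$ gives $k_c\sim N/(2eL)$. For $n=1$ this confirms the estimate of [3] for perfect recognition.

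**3. Power-law weights.** Let $r_\mu=\mu^{-\nu}$ with a fixed $\nu>1/2$. Let $M\ge N$ and $\limsup n/N<1/4$. Then

$$L=\max\Big\{\ln\frac Nn,\ \frac12\ln N\Big\}+O(1),$$

and (5) fails.

We first find what the procedure of [3] predicts. It accepts a pattern $k\ge2$ only if the equation

$$N=\sum_{\mu\ne k}\Big(\frac{r_\mu}{\gamma(y)\,(r_k\varphi(y)-r_\mu)}\Big)^2,\qquad\gamma=\sqrt{\frac2\pi}\,e^{-y^2},\quad\varphi=\frac{\sqrt\pi}2\,\frac{\operatorname{erf}y}y\,e^{y^2},$$

has a solution with $\varphi(y)>r_1/r_k$. Since $\gamma\varphi\le1/(\sqrt2y)$ and $\varphi\le e^{y^2}$, the term $\mu=1$ alone forces $N\ge2(r_1/r_k)^2\ln(r_1/r_k)$. So the procedure accepts only patterns with

$$k=O\big((N/\ln N)^{1/(2\nu)}\big). \tag{15}$$

To evaluate Eq. (3), write $\sqrt Nr_c=\inf_\lambda(L+\Psi(\lambda))/\lambda$, where $\Psi(\lambda)=\sum_{\mu\le M}\psi(\lambda\mu^{-\nu})$. The ratio $\Psi(\lambda)/\lambda$ is increasing.

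**3.1. The case $1/2<\nu<1$.** Comparison with an integral gives

$$\Psi(\lambda)\sim\Omega_\nu\lambda^{1/\nu},\qquad\Omega_\nu=\int_0^\infty\psi(u^{-\nu})\,du<\infty,$$

when $\lambda\to\infty$ and $\lambda^{1/\nu}=o(M)$. The monotonicity of $L/\lambda$ and $\Psi(\lambda)/\lambda$ confines the minimization to $\lambda$ of order $L^\nu$. Minimizing there, we obtain

$$r_c\sim\frac{\Omega_\nu^{\,\nu}}{\nu^\nu(1-\nu)^{1-\nu}}\cdot\frac{L^{1-\nu}}{\sqrt N}.$$

Theorem 2(i) applies. The boundary $k_c=r_c^{-1/\nu}$ exceeds the order in (15) by a factor of order $(\ln N)^{1-1/(2\nu)}$.

**3.2. Harmonic weights, $\nu=1$.** We use $\psi(t)=t\sqrt{2/\pi}+O(1)$ for the terms with $\mu\le\lambda$, and $\psi(t)\le t^2/2$ for the others. For $2\le\lambda\le M$ this gives

$$\Psi(\lambda)/\lambda=\sqrt{2/\pi}\,\ln\lambda+O(1).$$

The infimum is reached at $\lambda$ of order $L$, and $\sqrt Nr_c=\sqrt{2/\pi}\,\ln L+O(1)$. By Theorem 2(i), the boundary of the memory is

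$$k_c\sim\frac{\sqrt{\pi N/2}}{\ln\ln N}$$

for every tolerance considered. In particular, each pattern with $k\le(1-\varepsilon)k_c$ is an exact fixed point with probability tending to 1. The procedure of [3] rejects all but a vanishing fraction of these patterns.

**3.3. The case $\nu>1$.** For fixed $d$ and $L\ge d\ln2$, the inequality $\ln\cosh u\ge|u|-\ln2$ and Lemma 1 give

$$\sum_{\mu\le d}|a_\mu|\le Q_L(a)\le\|a\|_1.$$

The weights are summable. So, for $k\to\infty$, the variable $\sqrt NT_k$ converges in law to $\sum_{\mu\ge1}\mu^{-\nu}|g_\mu|$, with independent standard Gaussians $g_\mu$. This law has no atoms, and its support is $[0,\infty)$. For $k\sim uN^{1/(2\nu)}$, Theorem 1 gives

$$\mathbb P(\mathbf x^k\text{ is recognized})\longrightarrow\mathbb P\Big(\sum_{\mu\ge1}\frac{|g_\mu|}{\mu^\nu}<u^{-\nu}\Big).$$

The limit lies strictly between 0 and 1 for every $u>0$. These weights have no critical value.

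## Conclusions

For large $L$, the recognition of a weighted pattern is decided by the single number $T_k$ of Eq. (4). This number becomes the deterministic weight (3) when the heaviest pattern makes a negligible contribution to it. It takes the Gaussian value $\sigma\sqrt{2L}$ under condition (5). In the examples satisfying (5) we confirm the predictions of [3]. For power-law weights with $\nu>1/2$ those predictions underestimate the memory, and for $\nu>1$ the critical weight itself disappears.

The results have three limits. For bounded $L$ we prove the existence and the order of the critical weight but do not compute its constant, so numbers such as $0.138$ are not derived here. In case (b2) we exclude every barrier up to distance $(1/4-\varepsilon)N$ and construct an escaping trajectory, but we do not show that every order of updates escapes. Finally, the probability statements concern each pattern separately. They describe all but a vanishing fraction of any prescribed group of patterns, and they allow rare exceptions.
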